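# Balanced Coverage Models: Batch Sampling Is Slowest up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent, identically distributed draws of $\ell$-subsets of $n$ items, where all items are equally likely to appear in a draw. Grunbaum and Yaakobi bounded the expected time to see every item by $\frac n\ell(\log n+1)$ for uniform regular hypergraphs, and conjectured that the batch model, in which all $\ell$-subsets are equally likely, is the slowest. We prove that for all $1\le\ell<n$ the largest expected coverage time, as well as that of the batch model, is
$$\frac{H_n}{H_n-H_{n-\ell}}+\frac{\ell-1}{2\ell}+O\Big(\frac\ell n\log^3\frac{2n}\ell\Big).$$
So the conjecture holds up to an absolute additive constant, and up to $o(1)$ when $\ell=o(n)$. For $\ell=2$ and large $n$ it holds exactly. For fixed $\ell\ge3$, no model exceeds the batch model by more than $\big(\frac{(\ell-1)^2(\ell-2)}{6\ell}+o(1)\big)\frac{\log^2n}{n^2}$, and Steiner systems attain this value whenever they exist. When $\ell/n\to1$ the excess is at most $1/e+o(1)$, and the constant $1/e$ is best possible.

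## I. Introduction

In a coverage problem, hyperedges of a hypergraph are drawn at random until every vertex has been seen. With $n$ singleton hyperedges this is the coupon collector's problem, whose expected duration is $nH_n$. With all $\ell$-subsets as hyperedges it is the *batch model*, which goes back at least to Pólya [1].

Motivated by DNA sequencing, Grunbaum and Yaakobi [2] studied the class of *uniform $\ell$-regular* models, in which all hyperedges have size $\ell$ and all degrees are equal. Their universal bound [2, Theorem 10] states that the expected coverage time in this class is at most $\frac n\ell(\log n+1)$. They also conjectured that the batch model is the slowest member [2, Conjecture 2]. The Fano plane shows that this is not always exactly true [3].

Falgas-Ravry, Larsson and Markström [4] gave first-order and concentration results for structured draws. Berend and Sher [5], [6] analyzed the batch model, and the opposite question of the fastest model is treated in [5], [7]. The method of Matthews [8] lowers the universal bound to $\frac n\ell H_n$. For $2\le\ell=o(n)$, this still lies above the batch expectation by an amount of order $\log n$, and the bound of [2] lies a further $(1-\gamma+o(1))\frac n\ell$ above it. We reduce the uncertainty to $o(1)$ in this range, and to $O(1)$ for all $n$ and $\ell$.

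Section II fixes notation and states two problems. Section III develops the main tool, a bound for a continuous-time process in terms of the rates at which pairs of items are covered together. Section IV uses it to prove the new universal bound (Theorem 2). Section V studies the excess over the batch model for fixed $\ell$ (Theorem 3) and for $\ell$ close to $n$ (Theorem 4). Section VI lists open questions.

## II. Definitions, Notations and Problem Statements

Let $[n]=\{0,\dots,n-1\}$, $H_k=\sum_{i=1}^k1/i$ and $(x)_j=x(x-1)\cdots(x-j+1)$. Logarithms are natural, and $\gamma$ is Euler's constant. Sums over $u\ne v$ range over ordered pairs. For $1\le\ell<n$ put
$$p=\frac\ell n,\quad q=1-p,\quad \lambda=-\log q,\quad \Lambda=H_n-H_{n-\ell},\quad \beta=\frac{\ell-1}{n-1}.$$
Note that $p\le\Lambda\le\lambda$.

**Definition 1.** A *balanced model* $\mathcal H$ is the law of a random $\ell$-subset $X\subseteq[n]$ with $\Pr[v\in X]=p$ for every $v$. Its coverage time $T_{\mathcal H}$ is the number of independent copies of $X$ needed to cover $[n]$. The expected number needed to cover $S\subseteq[n]$ is denoted by $\tau(S)$. The coverage time of the batch model is denoted by $T_*$.

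Every uniform $\ell$-regular model is balanced. Our upper bounds hold for all balanced models, and our examples are uniform $\ell$-regular, so the results apply to both classes.

**Problem 1. The Slowest Coverage Problem.** Determine $\sup_{\mathcal H}\mathbb E[T_{\mathcal H}]$ over balanced models with given $n$ and $\ell$.

For the batch model alone, $H_n/\Lambda\le\mathbb E[T_*]\le H_n/\Lambda+1$ by [2], [5]. For fixed $\ell$, Pólya [1] found $\mathbb E[T_*]$ up to $o(1)$.

**Problem 2. The Gap Problem.** Determine $G_{n,\ell}=\sup_{\mathcal H}\mathbb E[T_{\mathcal H}]-\mathbb E[T_*]$.

**Example 1.** By inclusion–exclusion, $\mathbb E[T_{\mathcal H}]=\sum_{J\ne\emptyset}(-1)^{|J|-1}/\Pr[X\cap J\ne\emptyset]$. For $n=7$ and $\ell=3$ this gives $163/30\approx5.433$ for the lines of the Fano plane and approximately $5.420$ for the batch model. Hence $G_{7,3}>0$. We recall this example, along with results on other projective planes, from Barak-Pelleg and Berend [3]. That work is cited from memory, and no proof below depends on it.

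We use three standard inequalities for functions of finitely many independent random variables.

* **Harris [9].** Bounded increasing functions have nonnegative covariance.
* **Newman [10].** Increasing $\{0,1\}$-valued functions $Y_i$ satisfy $0\le\mathbb E\prod_i Y_i-\prod_i\mathbb EY_i\le\sum_{i<j}\operatorname{Cov}(Y_i,Y_j)$. This form follows by induction from Harris's inequality, applied to $Y_j$ and the increasing function $\sum_{i<j}Y_i-\prod_{i<j}Y_i$.
* **Finner [11].** If each variable affects at most $\ell$ of the events $A_i$, then $\Pr[\bigcap_i A_i]\le\prod_i\Pr[A_i]^{1/\ell}$.

## III. A General Approach for Bounding Coverage Times

Time is saved whenever one draw covers two missing items. We first express this saving as a sum over pairs. Strong correlations make the sum hard to estimate, so we then weaken them by an operation that can only slow the process down.

### A. Clock Systems

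As in [4], we pass to continuous time.

**Definition 2.** A *clock system* on a finite set $S$ consists of rates $r_B\ge0$, for nonempty $B\subseteq S$, with $\sum_{B\ni v}r_B=1$ for each $v$. Each $B$ has an independent Poisson clock of rate $r_B$, which covers $B$ when it rings. Let $S_t$ be the uncovered set at time $t$, let $U_t=|S_t|$, and let $\mathcal T$ be the time at which $S_t$ becomes empty. Put
$$\rho_I=\sum_{B\supseteq I}r_B,\qquad \rho_{uv}=\rho_{\{u,v\}},\qquad w(R)=\sum_{u\ne v\in R}\rho_{uv}.$$

Given a balanced model and $S\subseteq[n]$, make the draws at the times of a Poisson process of rate $1/p$. This yields the clock system $r_B=\Pr[X\cap S=B]/p$. Wald's identity and Jensen's inequality give
$$\mathbb E[\mathcal T]=p\,\tau(S),\qquad w(R)=\frac{\mathbb E[(|X\cap R|)_2]}p\ge p|R|^2-|R|\quad(R\subseteq S).\tag{1}$$

We also need the identity
$$H_k-H_{k-z}=\sum_{j=1}^k\frac{(z)_j}{j\,(k)_j}\qquad(z=0,\dots,k).\tag{2}$$
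Both sides vanish at $z=0$. Passing from $z<k$ to $z+1$ increases the right side by $\sum_j(z)_{j-1}/(k)_j$. This equals $1/(k-z)$, because the terms $(k-z)\frac{(z)_{j-1}}{(k)_j}=\frac{(z)_{j-1}}{(k)_{j-1}}-\frac{(z)_j}{(k)_j}$ telescope.

**Lemma 1.** Every clock system on $k$ items satisfies $\mathbb E[\mathcal T]\le H_k-\sum_{u\ne v}g_{uv}$, where
$$g_{uv}=\frac{\rho_{uv}}2\int_0^\infty e^{-(2-\rho_{uv})t}Q_{uv}(t)\,dt,\qquad Q_{uv}(t)=\mathbb E\Big[\frac1{(U_t)_2}\,\Big|\,u,v\in S_t\Big].$$
In particular, $\tau(S)\le H_{|S|}/p$ in every balanced model.

*Proof.* For $R\subseteq S$ we have $\sum_Br_B|B\cap R|=|R|$ and $\sum_Br_B(|B\cap R|)_2=w(R)$. Keep the first two terms of (2). While $S_t=R\ne\emptyset$, the quantity $H_{U_t}$ then decreases at mean rate at least $1+\frac{w(R)}{2(|R|)_2}$, where the fraction is omitted if $|R|=1$. Its total decrease is $H_k$. Integrate over time, take expectations, and use $\Pr[u,v\in S_t]=e^{-(2-\rho_{uv})t}$. ∎

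### B. Weakening the Correlations

**Lemma 2.** For every clock system and every $s\in[0,1]^S$, there is a clock system on $S$ with pair rates $s_us_v\rho_{uv}$ whose expected coverage time is at least that of the original.

*Proof.* It suffices to treat one item $v$ at a time. Split each clock $B\ni v$ into two independent parts, of rates $s_vr_B$ and $(1-s_v)r_B$. In the new system the second part covers only $B\setminus\{v\}$, and $v$ receives an additional private clock of rate $1-s_v$. Pair rates at $v$ are multiplied by $s_v$, and the others do not change.

Fix $t$ and condition on all original clocks other than the second parts. Let $C$ be the event that $S\setminus\{v\}$ is covered by time $t$. It is the same event in both systems. If a first part has covered $v$, both systems have finished exactly when $C$ occurs. Otherwise, by Harris's inequality, the original has finished with conditional probability
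$$\Pr[C\cap\{\text{some second part has rung}\}]\ge\Pr[C]\,(1-e^{-(1-s_v)t}).$$
The right side is the corresponding probability for the new system. ∎

We choose $s$ by a variational argument of the kind used for matrix scaling [12].

**Lemma 3.** For all $L,D>0$ there is $s\in(0,1]^S$ such that every $u$ satisfies
$$\sum_{v:\,v\ne u}\big(e^{Ls_us_v\rho_{uv}}-1\big)\le D,\quad\text{with equality if }s_u<1.$$

*Proof.* Let $\Psi(y)=\int_0^y(e^{Lx}-1)\,dx/x$. The function
$$f(s)=D\sum_u\log s_u-\tfrac12\sum_{u\ne v}\Psi(s_us_v\rho_{uv})$$
tends to $-\infty$ when a coordinate tends to $0$, so it has a maximizer in $(0,1]^S$. At that point $s_u\,\partial f/\partial s_u=D-\sum_{v:\,v\ne u}(e^{Ls_us_v\rho_{uv}}-1)$ is nonnegative, and it is zero if $s_u<1$. ∎

### C. The Resulting Bound

**Theorem 1.** Consider a clock system on $k\ge6$ items, and put $L=\log k$. Suppose that $p>0$ and $\Delta\ge0$ satisfy $p\sqrt k\,L\le1/128$ and $w(R)\ge p|R|^2-|R|-\Delta$ for all $R\subseteq S$. Then, with an absolute implied constant,
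$$\mathbb E[\mathcal T]\le H_k-\frac{pk^2-k-\Delta}{2k(k-1)}(H_k-1)+O(p^2L^3).$$

*Proof.* Let $D=64pkL$. Then $D\le\sqrt k/2$, so $2D+D^2\le k$. Take $s$ from Lemma 3, and let $A=\{u:s_u<1\}$. By Lemma 2 it suffices to bound the modified system, to which all notation now refers. Put
$$a_{uv}(t)=e^{t\rho_{uv}}-1,\qquad a_{uv}=a_{uv}(L).$$
Then $\sum_va_{uv}\le D$ for all $u$, with equality for $u\in A$. Pair rates inside $S\setminus A$ were not changed, so
$$w(S\setminus A)\ge pk^2-k-\Delta-2pk|A|.\tag{3}$$

Conditioning on $u,v\in S_t$ silences the clocks that meet $\{u,v\}$ and leaves the others independent. For $x\ne u,v$, the probability $\pi_x=\Pr[x\in S_t\mid u,v\in S_t]$ therefore satisfies
$$e^{-t}\le\pi_x\le e^{-t}(1+a_{ux}(t))(1+a_{vx}(t)).\tag{4}$$
We estimate $g_{uv}$ on two disjoint families of ordered pairs.

*Pairs with $u\in A$.* For $t\le L$, (4) gives
$$\mathbb E[U_t\mid u,v\in S_t]\le2+e^{-t}(k+2D+D^2)\le4ke^{-t}.$$
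By Jensen's inequality, $Q_{uv}(t)\ge e^{2t}/(16k^2)$. Integrating over $[0,L]$ gives $g_{uv}\ge a_{uv}/(32k^2)$. Hence
$$\sum_{u\in A}\ \sum_{v:\,v\ne u}g_{uv}\ge\frac{|A|D}{32k^2}=\frac{2p|A|L}k.\tag{5}$$

*Pairs in $S\setminus A$.* Use $1/(j)_2=\int_0^1\theta(1-\theta)^{j-2}d\theta$, and apply Harris's inequality to the nonnegative increasing functions $1-\theta\mathbf 1[x\in S_t]$. This gives
$$Q_{uv}(t)\ge\int_0^1\theta\prod_{x\ne u,v}(1-\theta\pi_x)\,d\theta.$$
Let $N_{uv}(t)=\sum_{x\ne u,v}(\pi_x-e^{-t})$. Every factor lies in $[0,1-\theta e^{-t}]$. Replacing the factors by $1-\theta e^{-t}$ one at a time shows that the product is at least
$$(1-\theta e^{-t})^{k-2}-\theta N_{uv}(t)(1-\theta e^{-t})^{k-3}.$$
For the first term, the substitution $y=\theta e^{-t}$ and the derivative of the beta function give
$$\int_0^\infty\! e^{-2t}\!\int_0^1\!\theta(1-\theta e^{-t})^{k-2}d\theta\,dt=\int_0^1\!y(1-y)^{k-2}\log\tfrac1y\,dy=\frac{H_k-1}{k(k-1)}.$$
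For the second, $1-y\le e^{-y}$ and $k-3\ge k/2$ give $\int_0^1\theta^2(1-\theta e^{-t})^{k-3}d\theta\le16\min\{1,e^{3t}/k^3\}$. Dropping the factor $e^{t\rho_{uv}}\ge1$ from $g_{uv}$, we obtain
$$\sum_{u\ne v\in S\setminus A}g_{uv}\ge\frac{H_k-1}{2k(k-1)}\,w(S\setminus A)-\mathcal E,\tag{6}$$
where
$$\mathcal E=8\int_0^\infty e^{-2t}\min\{1,e^{3t}/k^3\}\sum_{u\ne v}\rho_{uv}N_{uv}(t)\,dt.$$

*The error term.* Put $\kappa(t)=1$ for $t\le L$ and $\kappa(t)=\frac tLe^{t-L}$ for $t>L$. Then $a_{uv}(t)\le\kappa(t)a_{uv}$. For $t>L$ this follows from $a_{uv}(t)=\frac tL\int_0^L\rho_{uv}e^{\rho_{uv}yt/L}dy$ and $\rho_{uv}\le1$. Using (4) and $\rho_{uv}\le\min\{1,a_{uv}/L\}$, we get
$$\begin{aligned}\sum_{u\ne v}\rho_{uv}N_{uv}(t)&\le e^{-t}\kappa(t)^2\sum_{u,v,x\text{ distinct}}\rho_{uv}(a_{ux}+a_{vx}+a_{ux}a_{vx})\\&\le e^{-t}\kappa(t)^2\Big(\frac{2kD^2}L+kD^2\Big)\le3kD^2e^{-t}\kappa(t)^2.\end{aligned}$$
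Splitting the integral at $t=L$ yields
$$\mathcal E\le\frac{24D^2}{k^2}\Big(L+\int_0^\infty(1+y)^2e^{-y}dy\Big)=O(p^2L^3).$$

Finally, substitute (3) into (6). The term $-2pk|A|$ costs at most $p|A|L/(k-1)\le2p|A|L/k$, and (5) makes up for this loss. Lemma 1 completes the proof. ∎

## IV. Problem 1: The Universal Upper Bound

All implied constants in this section are absolute.

### A. The Batch Model

**Lemma 4.** For all $1\le\ell<n$,
$$\mathbb E[T_*]\ge\frac{H_n}\Lambda+\frac{\ell-1}{2\ell}-O(p).$$
Moreover, for $p\le1/2$,
$$\frac1\Lambda=\frac1p-\frac\beta{2p}+O(p),\qquad\frac\beta{2p}=\frac{\ell-1}{2\ell}+O(p).\tag{7}$$

*Proof.* By (2), a batch drawn while $k$ items are missing lowers the harmonic number of the missing count by
$$d_k=\sum_{j=1}^k\frac{(\ell)_j}{j\,(n)_j}$$
on average. Here $p=d_1\le\dots\le d_n=\Lambda$. Since $(\ell)_j/(n)_j\le p^j$, we have $\Lambda=p+p\beta/2+O(p^3)$ for $p\le1/2$. Together with $\beta\le p$ and $1/n\le p$, this gives (7).

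Let $\nu_k$ be the expected number of draws made while exactly $k$ items are missing. Then $H_n=\sum_kd_k\nu_k$, and hence
$$\Lambda\,\mathbb E[T_*]\ge H_n+(\Lambda-p)\nu_1.$$
This already suffices for $p>1/2$. Let $p\le1/2$. When the missing count leaves a value $k\ge2$, it jumps to $0$ with probability at most $p^k/p$. It therefore visits $1$ with probability at least $1-2p$, and $\nu_1\ge(1-2p)/p$. Thus $\mathbb E[T_*]\ge H_n/\Lambda+(1/p-1/\Lambda)(1-2p)$, and (7) finishes the proof. ∎

### B. General Solution

Theorem 1 applies to sets of up to roughly $p^{-2}$ items. For larger $n$ we first make a fixed number of draws and then apply it to the items that remain.

**Theorem 2.** There is an absolute constant $C$ such that, for all $1\le\ell<n$, every balanced model satisfies
$$\mathbb E[T_{\mathcal H}]\le\frac{H_n}{H_n-H_{n-\ell}}+\frac{\ell-1}{2\ell}+C\,\frac\ell n\log^3\frac{2n}\ell.$$
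Consequently $G_{n,\ell}=O\big(\frac\ell n\log^3\frac{2n}\ell\big)$.

*Proof.* The second statement follows from the first and Lemma 4. Fix a sufficiently small absolute constant $p_0>0$. For $p\ge p_0$ the union bound suffices:
$$\mathbb E[T_{\mathcal H}]\le\sum_{t\ge0}\min\{1,nq^t\}\le1+\frac{\log n+1}\lambda\le\frac{H_n}\Lambda+1+\frac1{p_0}.$$

Now let $p<p_0$, and put $M=\log(1/p)$ and $k_0=(256pM)^{-2}$. If $6\le k\le k_0$, then $\log k\le2M$ and $p\sqrt k\log k\le1/128$. By (1) and Theorem 1 with $\Delta=0$, every set $S$ of such a size $k$ satisfies
$$\tau(S)\le\frac{H_k}p-\frac{pk-1}{2p(k-1)}(H_k-1)+O(pM^3).\tag{8}$$
If $n\le k_0$, take $S=[n]$, noting that $n\ge1/p\ge6$. The claim then follows from (7) and $H_n=O(M)$.

Suppose that $n>k_0$. For $k_0/8\le k\le k_0$ we have $1/(pk)=O(pM^2)$. Since $1/\lambda=1/p-1/2+O(p)$ and $H_k=\log k+\gamma+O(1/k)$, in this range (8) becomes
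$$\tau(S)\le\frac{\log k+\gamma}\lambda+\frac12+O(pM^3).\tag{9}$$
Let $t_0$ be the least integer with $x:=nq^{t_0}\le k_0/2$. Then $t_0\ge1$ and $x\ge k_0/4$. We claim that for every $S\subseteq[n]$, writing $k=|S|$ and $y=k/x$,
$$\tau(S)\le\frac{\log x+\gamma+y-1}\lambda+\frac12+O(pM^3).\tag{10}$$

This is clear for $k=0$. For $1/2\le y\le2$ it follows from (9) and $\log y\le y-1$. For all other $y>0$ we have $y-1-\log y\ge\frac14|\log y|$. Lemma 1 and $\lambda/p\le1+\lambda$ give
$$\lambda\tau(S)\le\log x+\log y+\gamma+\Big[\frac1{2k}+\lambda(1+\log x)+\lambda|\log y|\Big].$$
As $p\to0$, the bracket is $o(|\log y|)$ uniformly in $k$. Indeed, $|\log y|\ge\log2$, $x\to\infty$ and $\lambda(1+\log x)\to0$, and either $k\ge\sqrt x$ or $|\log y|\ge\frac12\log x$. This proves (10) when $p_0$ is small enough.

Apply (10) to the set of items missing after $t_0$ draws. Its expected size is $x$, so the term $y-1$ has mean zero. Since $\log x=\log n-\lambda t_0$,
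$$\mathbb E[T_{\mathcal H}]\le t_0+\frac{\log x+\gamma}\lambda+\frac12+O(pM^3)=\frac{\log n+\gamma}\lambda+\frac12+O(pM^3).$$
To conclude, use $\log n+\gamma\le H_n$, $\Lambda\le\lambda$ and $1/\ell\le1/(pk_0)=O(pM^2)$. ∎

Theorem 2 and Lemma 4 solve Problem 1 up to an absolute constant for all parameters, and up to $o(1)$ when $\ell=o(n)$.

## V. Problem 2: The Gap from the Batch Model

### A. Draws of Fixed Size

In this subsection $\ell\ge2$ is fixed, $n\to\infty$ and $L=\log n$. Implied constants may depend on $\ell$ but not on the model, and $\tilde O$ also hides powers of $L$. We identify a model with its clock system on $[n]$. For nonempty $J$ and $|J|\le j\le\ell$,
$$\sum_{I\supseteq J,\ |I|=j}\rho_I=\binom{\ell-|J|}{j-|J|}\rho_J.\tag{11}$$
In particular, $\sum_v\rho_{uv}=\ell-1$ for every $u$.

Call a model *light* if $e^{L\rho_{uv}}-1<L^4$ for all pairs. The batch model has $\rho_{uv}=\beta$, so it is light for large $n$. Mixtures of light models are light.

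**Lemma 5.** For large $n$, a balanced model that is not light has $\mathbb E[T_{\mathcal H}]<\mathbb E[T_*]$.

*Proof.* Suppose that $e^{L\rho_{uv}}-1\ge L^4$. Remove $u$ and $v$ from all clocks and give each a private clock of rate $1$. Let $\mathcal T'$ be the new coverage time. Each $w(R)$ drops by at most $4\ell$. Theorem 1 with $\Delta=4\ell$, followed by Lemma 4, gives
$$\mathbb E[\mathcal T']\le H_n-\tfrac\beta2(H_n-1)+O(L^3/n^2)\le p\,\mathbb E[T_*]+O(L^3/n^2).$$
Let $f(t)$ be the probability that $[n]\setminus\{u,v\}$ is covered by time $t$. By Harris's inequality, $f(t)\ge(1-1/n)^n\ge1/4$ for $t\ge L$, and for all $t$,
$$\Pr[\mathcal T\le t]\ge f(t)\Pr[u,v\notin S_t]=\Pr[\mathcal T'\le t]+f(t)e^{-2t}(e^{t\rho_{uv}}-1).$$
Integration gives $p\,\mathbb E[T_{\mathcal H}]\le\mathbb E[\mathcal T']-L^4/(8n^2)$, and the lemma follows. ∎

For $K\subseteq[n]$ and $j\ge2$, define
$$W(K)=\int_0^\infty t^2\Pr[S_t=K]\,dt,\qquad\omega_j=\int_0^\infty t^2e^{-jt}e^{-ne^{-t}}dt.$$
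The substitution $y=ne^{-t}$ shows that $\omega_j=(1+o(1))(j-1)!\,L^2n^{-j}$ for fixed $j$.

**Lemma 6.** In a light balanced model, every set $K$ of size $2\le j\le2\ell$ satisfies
$$-\tilde O(n^{-j-1})\le W(K)-\omega_j\le\tilde O\big(n^{-j}(w(K)+1/n)\big).$$

*Proof.* Put $t_1=L-2\log L$ and $t_2=(2\ell+2)L$. For $t<t_1$, apply Finner's inequality to the events that the items outside $K$ are covered. It gives $\Pr[S_t=K]\le(1-L^2/n)^{(n-j)/\ell}\le e^{-L^2/(2\ell)}$. For $t>t_2$ we have $\Pr[S_t=K]\le e^{-t}$. These two ranges contribute $\tilde O(n^{-2\ell-2})$ to $W(K)$, and likewise to $\omega_j$.

For $t_1\le t\le t_2$ we have $e^{-t}=\tilde O(1/n)$, and lightness gives $e^{t\rho_{uv}}=1+\tilde O(\rho_{uv})$. The total rate of the clocks meeting $K$ lies between $j-w(K)/2$ and $j$. Hence
$$e^{-jt}\le\Pr[K\subseteq S_t]\le e^{-jt}\big(1+\tilde O(w(K))\big).$$
Condition on $K\subseteq S_t$. An item $x\notin K$ is then uncovered with probability $\pi_x=e^{-t}\big(1+\tilde O(\sum_{u\in K}\rho_{ux})\big)$. The coverage indicators of $x$ and $y$ have covariance at most $\pi_x\pi_y(e^{t\rho_{xy}}-1)$. By (11), the sum of these covariances, the sum $\sum\pi_x^2$, and the difference $\sum\pi_x-ne^{-t}$ are all $\tilde O(1/n)$. Newman's inequality now gives
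$$\Pr[S_t=K\mid K\subseteq S_t]=e^{-ne^{-t}}+\tilde O(1/n).$$
Multiply the last two displays and integrate against $t^2$. ∎

A *Steiner system* $S(2,\ell,n)$ is a family of $\ell$-subsets in which every pair of items lies in exactly one member. It is a uniform $\ell$-regular model. By Wilson's theorem [13], one exists for all large $n$ with $(\ell-1)\mid(n-1)$ and $\ell(\ell-1)\mid n(n-1)$.

**Theorem 3.**

1. For $\ell=2$ and all large $n$, the batch model is the unique slowest balanced model.
2. For fixed $\ell\ge3$ and $n\to\infty$,
$$G_{n,\ell}\le\Big(\frac{(\ell-1)^2(\ell-2)}{6\ell}+o(1)\Big)\frac{\log^2n}{n^2}.$$
For Steiner systems $S(2,\ell,n)$, the difference $\mathbb E[T_{\mathcal H}]-\mathbb E[T_*]$ is asymptotic to the right side.

*Proof.* By Lemma 5 we may assume that $\mathcal H$ is light. Steiner systems are light, since they have $\rho_{uv}=\beta$. Let $\rho_I^*$ be the rates of the batch model, and put
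$$c_I=\rho_I-\rho_I^*,\qquad b_I=\rho_I+\rho_I^*,\qquad V_j=\sum_{|I|=j}c_I^2.$$
By (11), $\sum_{I\ni u,\,|I|=j}c_I=0$ for every $u$ and $j$.

*Interpolation.* Consider the mixture giving weight $z$ to $\mathcal H$ and $1-z$ to the batch model. In it, the clocks meeting a set $J$ have total rate $h_0(J)-zc(J)$, where $h_0(J)$ depends only on $|J|$ and $c(J)=\sum_{I\subseteq J,\,|I|\ge2}(-1)^{|I|}c_I$. The probability of coverage by time $t$ is
$$F(z,t)=\sum_J(-1)^{|J|}e^{-t(h_0(J)-zc(J))}.$$
The values $c(J)$ sum to zero over the sets of any one size, so $\partial_zF(0,t)=0$. To compute $\partial_z^2F$, expand $c(J)^2$ and use $\sum_{J\supseteq K}(-1)^{|J|}\Pr[J\subseteq S_t]=(-1)^{|K|}\Pr[S_t=K]$. Taylor's formula, integrated over $t$, then gives
$$p\big(\mathbb E[T_*]-\mathbb E[T_{\mathcal H}]\big)=\int_0^1(1-z)\Phi_z\,dz,\qquad\Phi_z=\sum_{I,I'}(-1)^{|I\cap I'|}c_Ic_{I'}W_z(I\cup I').\tag{12}$$
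Here $2\le|I|,|I'|\le\ell$, and $W_z$ denotes $W$ for the mixture.

We have $|c_I|\le b_I\le2$ and $1/n\le b_{uv}\le|c_{uv}|+2\beta$. It follows that
$$\sum_{|I|=2}b_I^2=O(V_2+1),\qquad\sum_{|I|=2}b_I^3=O(V_2+1/n).\tag{13}$$
Let $b(K)$ be the sum of $b_I$ over the pairs $I\subseteq K$. By Lemma 6, uniformly in $z$,
$$W_z(K)=\omega_{|K|}+\tilde O\big(n^{-|K|}b(K)\big)=\tilde O(n^{-|K|}).\tag{14}$$
We divide the terms of $\Phi_z$ into four classes.

*(a) Both sets are pairs.* By the lower bound in Lemma 6, the terms with $I=I'$ contribute at least $(1-o(1))\omega_2V_2$. Since $\sum_vc_{uv}=0$, the sum of $c_Ic_{I'}$ is $-2V_2$ over $|I\cap I'|=1$, and $V_2$ over $I\cap I'=\emptyset$. With $\omega_3$ and $\omega_4$ in place of $W_z$, these terms therefore contribute $\tilde O(n^{-3}V_2)$.

To bound the error of this replacement, put $\sigma_u=\sum_v|c_{uv}|$ and $\eta_u=\sum_v|c_{uv}|b_{uv}$. Cauchy–Schwarz gives $\|\sigma\|_2^2=O(nV_2)$ and $\|\eta\|_2^2=O(V_2)$. The symmetric matrix $P=(b_{uv})$, with zero diagonal, has bounded row sums and hence bounded operator norm. Thus
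$$\sum_{|I\cap I'|=1}|c_Ic_{I'}|\,b(I\cup I')\le2\langle\sigma,\eta\rangle+\sum_{u,v,x\text{ distinct}}|c_{uv}|b_{vx}|c_{ux}|=O(n^{1/2}V_2),$$
$$\sum_{I\cap I'=\emptyset}|c_Ic_{I'}|\,b(I\cup I')\le\|\sigma\|_1\|\eta\|_1+\langle\sigma,P\sigma\rangle=O(n^{3/2}V_2).$$
By (14) the error is $\tilde O(n^{-5/2}V_2)$. So class (a) contributes at least $(1-o(1))\omega_2V_2$, and it contributes zero if $V_2=0$.

For $\ell=2$ there are no other terms, and $V_2>0$ unless $\mathcal H$ is the batch model. This proves part 1. From now on $\ell\ge3$.

*(b) Exactly one set is a pair.* Fix a pair $I$. By (11), the total of $b_{I'}$ over the larger sets $I'$ meeting $I$ in two, one or no items is $O(b_I)$, $O(1)$ or $O(n)$, respectively. The unions have size at least $3$, $4$ or $5$. By $b_I\ge1/n$, (13) and (14), the contribution is
$$\tilde O\Big(n^{-3}\sum_{|I|=2}|c_I|b_I\Big)=\tilde O\big(n^{-3}\sqrt{V_2(V_2+1)}\big)=\tilde O(n^{-5/2}V_2+n^{-7/2}).$$

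*(c) Neither set is a pair, and they are not the same triple.* By (11) and (13), the total of $b_Ib_{I'}$ over intersections of size at least two, one or zero is $O(V_2+1)$, $O(n)$ or $O(n^2)$, respectively. The unions have size at least $4$, $5$ or $6$. The contribution is $\tilde O(n^{-4}(V_2+1))$.

*(d) The sets are the same triple.* Since $b_I\le b_J$ for $J\subseteq I$, (11) gives $\sum_{|I|=3}b_I^2\,b(I)=O(\sum_{|J|=2}b_J^3)$. By (13) and (14), the contribution is $-\omega_3V_3+\tilde O(n^{-3}V_2+n^{-4})$.

It remains to bound $V_3$. The batch rate of a triple is $O(n^{-2})$ and equals the average of $\rho_I$ over all triples. Hence $V_3=\sum_{|I|=3}\rho_I^2-O(1/n)$. By (11),
$$\sum_{|I|=3}\rho_I^2\le\frac13\sum_{|J|=2}\rho_J\sum_{I\supset J,\,|I|=3}\rho_I=\frac{\ell-2}3\Big(V_2+\binom n2\beta^2\Big).\tag{15}$$
With $\alpha=(\ell-1)^2(\ell-2)/6$, this gives $V_3\le\alpha+O(V_2+1/n)$. Adding the four classes, for large $n$ we have
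$$\Phi_z\ge(1-o(1))\omega_2V_2-(\alpha+o(1))\omega_3\ge-(2\alpha+o(1))L^2/n^3.$$
Substituting in (12) proves the upper bound.

In a Steiner system $V_2=0$, and every triple has rate $0$ or $\beta$, so (15) is an equality. Therefore $\Phi_z=-(2\alpha+o(1))L^2/n^3$ uniformly in $z$, and (12) gives the last claim. ∎

In particular, the exact form of [2, Conjecture 2] fails for every $\ell\ge3$, at infinitely many $n$.

### B. Large Draws

Without the assumption $\ell=o(n)$, the gap need not tend to zero.

**Theorem 4.** For all $1\le\ell<n$,
$$G_{n,\ell}\le\frac1e+\frac{1-\gamma}\lambda.$$
For $n=m^2+m+1$ and $\ell=m^2$, we have $G_{n,\ell}\to1/e$ as $m\to\infty$ through prime powers.

*Proof.* A batch conditioned to avoid $v$ can be obtained from an unconditioned batch by exchanging $v$, if present, for a uniformly chosen item outside the batch. So conditioning $v$ to be missing after $t$ draws can only help to cover any set of other items. By induction on the number of items, $\Pr[T_*\le t]\le(1-q^t)^n\le e^{-nq^t}$. Together with the union bound for $T_{\mathcal H}$, this gives
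$$G_{n,\ell}\le\sum_{t\ge0}\phi(ne^{-\lambda t}),\qquad\phi(x)=\min\{1,x\}-1+e^{-x}.$$
The summand is nonnegative and unimodal in $t$. The sum is therefore at most its maximum plus its integral, namely
$$\phi(1)+\frac1\lambda\int_0^\infty\phi(x)\frac{dx}x=\frac1e+\frac{1-\gamma}\lambda.$$

For the second claim, draw complements of lines in a projective plane of order $m$. Any two lines meet, so at least three draws are always needed. In the batch model with the same parameters, $T_*\ge2$ and
$$\Pr[T_*=2]=\prod_{i=0}^m\Big(1-\frac{m+1}{n-i}\Big)\to\frac1e,\qquad\sum_{t\ge3}\Pr[T_*>t]\le\sum_{t\ge3}nq^t\to0.$$
Hence $\mathbb E[T_*]\to3-1/e$, in agreement with [6, Theorem 2.3]. Since $\lambda\to\infty$, the two bounds match. ∎

## VI. Future Work

For small $p=\ell/n$, Theorem 2 bounds the gap by $O(p\log^3(1/p))$, while the Steiner systems of Theorem 3 give order $p^2\log^2(1/p)$. It remains open whether the smaller order is correct when $\ell$ grows with $n$.

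Theorems 2 and 4 show that $\sup_{n,\ell}G_{n,\ell}$ is finite and at least $1/e$. We do not know whether it equals $1/e$.

Two exact questions also remain. Is the batch model slowest for $\ell=2$ and every $n$? For fixed $\ell\ge3$ and large admissible $n$, is the exact maximum attained by a Steiner system?

## References

[1] G. Pólya, "Eine Wahrscheinlichkeitsaufgabe in der Kundenwerbung," *Z. Angew. Math. Mech.*, vol. 10, 1930.

[2] Y. Grunbaum and E. Yaakobi, "General coverage models: Structure, monotonicity, and shotgun sequencing," arXiv preprint, Oct. 2025.

[3] D. Barak-Pelleg and D. Berend, "Fano geometry and slow coupon collecting," preprint, 2026 (cited from memory).

[4] V. Falgas-Ravry, J. Larsson and K. Markström, "Speed and concentration of the covering time for structured coupon collectors," arXiv:1601.04455.

[5] D. Berend and T. Sher, "On a conjecture on uniform group drawings in the coupon collector problem," arXiv:2509.17201.

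[6] D. Berend and T. Sher, "Asymptotic results for uniform group drawing in the coupon collector's problem," arXiv:2605.06953.

[7] N. I. Zderzhikov and D. A. Shabanov, "Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings," arXiv:2611.38970.

[8] P. Matthews, "Covering problems for Markov chains," *Ann. Probab.*, vol. 16, 1988.

[9] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[10] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, vol. 74, 1980.

[11] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[12] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, 1964.

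[13] R. M. Wilson, "An existence theory for pairwise balanced designs, III," *J. Combin. Theory Ser. A*, vol. 18, 1975.
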